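\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}

\begin{document}

\title{\bf Minimax Dating of a Spectral Change in General Time Series, with a Confidence Interval Valid for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a change in the spectrum of a general time series can be dated. Each regime is only assumed to be weakly stationary and to obey a fourth-moment bound of kurtosis type. Linearity, mixing and independence between the regimes are not required. For bounded spectral densities whose first $p$ autocovariances change by $\xi$, the minimax error from $T$ observations has the exact order $\min\{T,\ p+\xi^{-2}+p^2/(T\xi^4)\}$. The lower bound holds even for strictly stationary regimes. The rate is attained by the length of an explicit confidence interval whose coverage is guaranteed in finite samples for all spectral measures, including those with long memory or spectral lines. Under long memory the same interval is rate optimal up to a logarithmic factor. The main tool is a self-normalized Chebyshev inequality for quadratic forms that holds for every covariance matrix.
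\end{abstract}

\section{Introduction}\label{sec:intro}

Many recordings change their dependence structure while their level stays the same. An EEG channel acquires a new rhythm when a seizure begins, and a damaged machine starts to vibrate at a new frequency. The analyst then wants the date of the change together with a statement of its uncertainty, and seldom knows whether the series is linear or how quickly it forgets its past. We study this problem in the offline setting with one change.

Tests and estimators for spectral changes go back to \citet{picard} and \citet{giraitis}. Later work treats several changes, parametric long memory, and multivariate or locally stationary series \citep{lavielle,preuss,casini}. Self-normalization removes nuisance parameters from the limit laws of change point tests \citep{shao,zhangshao}. For a change in the marginal distribution, \citet{benhariz} obtain bounded error under long-range dependence, and \citet{khaleghi} obtain consistent estimates for arbitrary ergodic regimes. Neither of these two results comes with a confidence interval.

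Intervals for the date of a spectral change have been derived from limit laws. \citet{yau} and \citet{ng} work with autoregressive models. The closest work is that of \citet{msb}, who aim at general time series through the Wold decomposition and fit an autoregression of growing order $p$ on each side of the change. They obtain an error of the order of the inverse squared jump size, and an asymptotic interval. Their theory assumes independent sub-Weibull innovations, geometric $\beta$-mixing, well-conditioned covariance matrices and quickly decaying coefficients. The Wold decomposition supplies none of these properties, since its innovations are merely uncorrelated and its filter is merely square summable. Finite-sample confidence sets are available for independent or exchangeable observations \citep{verzelen,hore}. Under unrestricted autocorrelation, on the other hand, many standard robust tests have size one \citep{potscher}. Two questions therefore remain for general time series: what is the best possible accuracy, and can a valid interval achieve it?

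In this article we answer both. Our only distributional assumption is that quadratic forms have at most a known multiple of their Gaussian variance. It holds for every Wold filter as soon as the innovations have summable fourth cumulants. Let $\xi$ be the normalized Euclidean size of the change in the first $p$ autocovariances. For bounded spectral densities and a change away from the ends of the sample, the minimax error has the order of $T\wedge\ell(\xi)$, where
\begin{equation}\label{eq:rate}
\ell(x)=p+\frac{1}{x^2}+\frac{p^2}{Tx^4}
\end{equation}
(Theorem~\ref{thm:minimax}). There is no logarithmic gap. When $T\xi^2\to\infty$, the familiar rate $\xi^{-2}$ is thus attainable exactly when $p\xi^2=O(1)$ and $p^2=O(T\xi^2)$. A condition of the latter form, with an extra logarithm, is among the sufficient conditions in Theorem~4.2 of \citet{msb}. For general time series it is necessary.

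The upper bound is achieved by a confidence interval that covers with probability at least $1-\alpha$ in finite samples, whatever the two spectral measures are (Theorem~\ref{thm:cover}). Assumptions on the spectra enter only when we bound its length (Theorem~\ref{thm:length}). We know of no earlier interval with both properties. The proofs have three main ingredients: (1) a self-normalized Chebyshev inequality for quadratic forms; (2) a way of testing in an estimated direction without any independence between the data used for estimation and the data used for testing; and (3) a nonlinear series that can be split into two strictly stationary regimes at either of two distant dates.

Section~\ref{sec:model} gives the model and Section~\ref{sec:sn} the self-normalized inequalities. Section~\ref{sec:ci} constructs the interval and states the upper and lower bounds. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows the references.

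\medskip\noindent
\textit{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $A'$ for the transpose, and $\preceq$ for the positive semidefinite order. Time intervals such as $(a,b]$ are sets of integers. A dyadic number is a power of two, and $a\wedge b=\min\{a,b\}$. Constants $c$ and $C$ may change from line to line.

\section{Preliminaries and Model Formulation}\label{sec:model}

\subsection{Preliminaries}

A centered weakly stationary process has autocovariances $\gamma(k)=\int_{-\pi}^{\pi}e^{ik\lambda}F(d\lambda)$, where $F$ is its spectral measure. If the process is purely nondeterministic, it has a Wold representation $X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$, with $\sum_j\psi_j^2<\infty$ and uncorrelated $\epsilon_t$ of unit variance. Inference on second moments needs some control of fourth moments. We use a form that places no restriction on the filter.

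\begin{definition}[Regular vectors]\label{def:reg}
A centered random vector $Y$ with covariance matrix $\Gamma$ is \emph{$K$-regular} if
\begin{equation}\label{eq:reg}
\Var(Y'AY)\le K\,\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2\qquad\text{for every square matrix }A .
\end{equation}
A process is $K$-regular if all its finite stretches are.
\end{definition}

It suffices to check \eqref{eq:reg} for symmetric $A$. Linear images of a $K$-regular vector, and in particular its subvectors, are $K$-regular. For a centered process $Y$ put $\kappa(Y)=\sup_{i,j}\sum_{k,l}|\cum(Y_i,Y_j,Y_k,Y_l)|$.

\begin{lemma}\label{lem:examples}
The following centered weakly stationary processes are $K$-regular:
\begin{itemize}
\item[(a)] any Gaussian process, with $K=2$;
\item[(b)] any square summable filter of a unit-variance white noise $\epsilon$, with $K=2+\kappa(\epsilon)$;
\item[(c)] any process $X$ whose spectral density satisfies $2\pi f\ge c_0>0$, with $K=2+\kappa(X)/c_0^2$.
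\end{itemize}
\end{lemma}

For i.i.d.\ innovations, $\kappa(\epsilon)=|\E\epsilon_t^4-3|$. Parts (b) and (c) also cover nonlinear processes.

\subsection{General time series with a change point}

We observe centered variables $X_1,\dots,X_T$ with a change point $\tau\in\{0,\dots,T\}$. The values $0$ and $T$ stand for no change. The vectors $(X_t)_{t\le\tau}$ and $(X_t)_{t>\tau}$ are the two \emph{regimes}.

\medskip\noindent
{\bf Condition A} (On the regimes):
\begin{itemize}
\item[(a)] There are spectral measures $F_1,F_2$, with autocovariances $\gamma_1,\gamma_2$, such that $\E X_tX_{t'}=\gamma_j(t-t')$ whenever $t$ and $t'$ both lie in regime $j$.
\item[(b)] Each regime is $K$-regular, for a known constant $K\ge2$.
\end{itemize}

\begin{remark}
The spectral measures and the dependence between the regimes are arbitrary. For instance, the regimes may be independent, or they may be two filters of the same innovations. A bound such as (b) cannot be omitted. Let $\PP$ be any centered law on $\R^T$ with covariance $\Sigma$ and finite fourth moments, and let $\eta\in(0,1)$. For large $C$, the mixture $(1-\eta)\PP+\eta\,\mathcal N(0,\{CI-(1-\eta)\Sigma\}/\eta)$ is a white noise. It satisfies Condition A for every $\tau$ with some finite $K$. Letting $\eta\to0$, we see that an interval with coverage $1-\alpha$ for all $K$ equals $[0,T]$ with $\PP$-probability at least $1-2\alpha$.
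\end{remark}

Fix a number of lags $p$ with $1\le p\le T/64$. The \emph{jump size} is
\begin{equation}\label{eq:jump}
\xi=\frac{\|\Delta\|}{\sigma},\qquad \Delta=\big(\gamma_2(k)-\gamma_1(k)\big)_{0\le k<p},\qquad \sigma=\gamma_1(0)+\gamma_2(0).
\end{equation}

\begin{remark}
\citet{msb} measure the jump by the distance between autoregressive coefficient vectors $\phi_1$ and $\phi_2$. For two AR$(p-1)$ processes, let $\Gamma$ be the covariance matrix of $p-1$ consecutive values of the first. By the Yule--Walker equations, $\Gamma(\phi_1-\phi_2)$ is a section of the convolution of $(1,-\phi_2')$ with $(\gamma_1(k)-\gamma_2(k))_{|k|<p}$. Hence $\|\phi_1-\phi_2\|\le C\xi$ when the spectral densities are bounded above and away from zero. Unlike the coefficients, $\xi$ also registers a change in the innovation variance.
\end{remark}

\section{Construction of Self-Normalized Statistics}\label{sec:sn}

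Let $m\ge2p$. An \emph{$m$-window} is an interval $W=(a,a+2m]$. Its lag covariance matrix is
\[
S_W=\frac1m\sum_{i=1}^mU_iU_i',\qquad U_i=(X_{a+i},\dots,X_{a+i+m-1})'.
\]
For $0\le k<p$, let $B_k$ be the symmetric $m\times m$ matrix with $y'B_ky=(m-k)^{-1}\sum_{i=1}^{m-k}y_iy_{i+k}$. For $b\in\R^p$ let $B(b)=\sum_kb_kB_k$. We define
\begin{equation}\label{eq:stats}
\hat g_W=\big(\tr (B_kS_W)\big)_{0\le k<p},\qquad N_W(b)=\|B(b)S_W\|_F,\qquad R_W^2=\sum_{k<p}\|B_kS_W\|_F^2 .
\end{equation}
If $W$ lies in one regime, $\hat g_W$ is unbiased for the first $p$ autocovariances of that regime. The quantities $N_W(b)$ and $R_W$ serve as standard errors for $b'\hat g_W$ and $\hat g_W$. Note that $N_W$ is a seminorm and that $N_W(b)\le\|b\|R_W$.

\subsection{Theoretical guarantee for the self-normalized statistics}

The matrix $S_W$ is not a consistent estimator, because its dimension is comparable to the length of the window. We use the following comparison in place of consistency.

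\begin{lemma}\label{lem:key}
Suppose Condition A holds, and let $V$ and $W$ be $m$-windows in the same regime, possibly overlapping or equal. Let $E_1,E_2$ be events of probability at least $\delta>0$, and put $A_1=\E(S_W\mid E_1)$ and $A_2=\E(S_V\mid E_2)$. Then every symmetric matrix $B$ satisfies
\[
|\tr\{B(A_1-A_2)\}|\le\sqrt{3K/\delta}\;\|B(A_1+A_2)\|_F .
\]
\end{lemma}

The true covariance matrix does not appear in this bound. Applying it to the rejection event of a test leads to the following result.

\begin{theorem}\label{thm:sn}
Let $V$ and $W$ be as in Lemma~\ref{lem:key}, and let $u,w>0$.
\begin{itemize}
\item[(i)] For every nonrandom $b\in\R^p$,
\[
\PP\Big(b'(\hat g_W-\hat g_V)>u\{N_V(b)+N_W(b)\}\Big)\le 3K/u^2 .
\]
\item[(ii)] $\PP\big(\|\hat g_W-\hat g_V\|>w(R_V+R_W)\big)\le 960K/w^2$.
\item[(iii)] There is a nonrandom vector $g^0_W$, depending on $w$ and on the law of the data, such that $\PP\big(\|\hat g_W-g^0_W\|>wR_W\big)\le4608K/w^2$.
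\end{itemize}
\end{theorem}

\begin{remark}
The center $g^0_W$ need not be the vector of true autocovariances. A regular process may contain a large sinusoid that is absent with probability one half, and in its absence the data give no sign of it. We will only need the center to be nonrandom.

Lemma~\ref{lem:key} is related to resilience in robust statistics \citep{steinhardt}. In particular, \citet{diakonikolas} use condition \eqref{eq:reg} to compare the covariances of overlapping distributions in relative Frobenius norm. Bounding the probability of a convex set through the conditional mean on that set is an idea of \citet{csiszar}.
\end{remark}

\section{Construction of an Optimal Confidence Interval for $\tau$}\label{sec:ci}

Let $n$ be the dyadic number with $T/32<n\le T/16$, so that $n\ge2p$. For dyadic $m$ we use two grids of $m$-windows, one from each end of the sample:
\[
W^-_{m,i}=(2m(i-1),\,2mi],\qquad W^+_{m,i}=(T-2mi,\,T-2m(i-1)].
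\]
As in \citet{msb}, we first estimate the direction of the change and then locate the change along that direction. Splitting the sample would not make the two stages independent, since no mixing is assumed. We therefore reject a date only if it is rejected in every direction within an estimated radius, in the spirit of \citet{berger}. For a level $\alpha\in(0,1)$ put
\[
w=136\sqrt{K/\alpha},\qquad u_j=5(j+7)\sqrt{K/\alpha}\quad(j\ge0).
\]

\noindent\rule{\textwidth}{0.6pt}\\
{\bf Algorithm 1: Confidence interval for $\tau$}

\smallskip\noindent
{\bf Input:} $X_1,\dots,X_T$ and $K,\alpha,p$.

\smallskip\noindent
{\bf Step 1:} Take $V=W^-_{n,2}$ and $W=W^+_{n,2}$. If $\|\hat g_W-\hat g_V\|\le w(R_V+R_W)$, return $\hat I=[0,T]$.

\smallskip\noindent
{\bf Step 2:} Take $V=W^-_{n,1}$ and $W=W^+_{n,1}$. Put $\hat\Delta=\hat g_W-\hat g_V$ and $r=w(R_V+R_W)$, and let $\hat\sigma$ be the lag-zero coordinate of $\hat g_V+\hat g_W$. If $4r\ge\|\hat\Delta\|\wedge\hat\sigma$, return $\hat I=[0,T]$. Otherwise put $\hat\xi=\|\hat\Delta\|/\hat\sigma$, and let $\hat m$ be the least dyadic number that is at least $2\ell(\hat\xi)$.

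\smallskip\noindent
{\bf Step 3:} For $m=2^j\hat m\le n$ with $j\ge0$, call a pair $(V,W)$ of $m$-windows \emph{separated} if $D=\hat g_W-\hat g_V$ satisfies
\begin{equation}\label{eq:sep}
\hat\Delta'D-r\|D\|>u_j\big\{N_V(\hat\Delta)+N_W(\hat\Delta)+r(R_V+R_W)\big\}.
\end{equation}
A date $t\in[2n,T-2n]$ is \emph{late} if $(W^-_{m,1},W^-_{m,\lfloor t/(2m)\rfloor})$ is separated for some such $m$. It is \emph{early} if $(W^+_{m,\lfloor (T-t)/(2m)\rfloor},W^+_{m,1})$ is separated for some such $m$.

\smallskip\noindent
{\bf Output:} The smallest interval $\hat I$ containing every $t\in[2n,T-2n]$ that is neither late nor early.\\
\rule{\textwidth}{0.6pt}

\subsection{Theoretical results on coverage and length}

\begin{theorem}\label{thm:cover}
Under Condition A alone, $\PP(\tau\in\hat I)\ge1-\alpha$.
\end{theorem}

To bound the length we need a change to be present.

\medskip\noindent
{\bf Condition B} (On the change): $T/4\le\tau\le3T/4$ and $\xi>0$.

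\begin{theorem}\label{thm:length}
Suppose Conditions A and B hold, and let $\beta\in(0,1)$. Write $\hat d=\max_{t\in\hat I}|t-\tau|$, with $\hat d=0$ if $\hat I$ is empty.
\begin{itemize}
\item[(i)] If $F_1,F_2$ have densities with $2\pi f_j\le\nu\sigma$, then with probability at least $1-\beta$,
\[
\hat d\le C\alpha^{-3}\Big(p+\frac1{\xi^2}+\frac{p^2}{T\xi^4}\Big),\qquad C=C(K,\nu,\beta).
\]
\item[(ii)] If $|\gamma_j(k)|\le L\sigma k^{-h}$ for $k\ge1$ and $j=1,2$, where $0<h<1/2$, then with probability at least $1-\beta$,
\[
\hat d\le C\{\xi^{-1}\log(2+\xi^{-1})\}^{1/h},\qquad C=C(K,L,h,p,\alpha,\beta).
\]
\item[(iii)] If $p,F_1,F_2$ are fixed and $\sum_{k\ge1}\gamma_j(k)^2(\log k)^2/k<\infty$ for $j=1,2$, then $\hat d=\mathcal O_p(1)$ as $T\to\infty$.
\end{itemize}
\end{theorem}

The algorithm uses none of $\xi,\nu,L,h$. The three terms in (i) can be read from \eqref{eq:sep}. A window must be longer than $p$. The signal $\xi^2$ must then exceed both the noise, of order $\xi/\sqrt m$, and the allowance for the estimated direction, of order $p/\sqrt{mT}$.

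\begin{remark}[Choice of $p$]
Run the algorithm for each $p=2^i\le T/64$ at level $\alpha/\{(i+1)(i+2)\}$ and intersect the intervals. By the union bound, the intersection has coverage at least $1-\alpha$. It satisfies (i) for the best dyadic $p$, with an additional factor of order $\log^6(2p)$. It satisfies (iii) for any two distinct spectral measures that meet the summability condition.
\end{remark}

\subsection{Minimax optimality}

Let $\mathcal P$ be a class of pairs $(\PP,\tau)$. Its \emph{minimax error} $\mathcal R(\mathcal P)$ is the infimum of those $z$ for which some estimator $\hat\tau$ has $\PP(|\hat\tau-\tau|\ge z)<1/3$ throughout $\mathcal P$. Any point of a confidence interval is an estimator. So if $z<\mathcal R(\mathcal P)$, every interval with coverage $1-\alpha$ on $\mathcal P$ has length at least $z$ with probability at least $1/3-\alpha$ under some member of $\mathcal P$.

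Let $\mathcal P_0$ consist of the pairs that satisfy Condition A with $T/4\le\tau\le3T/4$ and have spectral densities with $1/2\le2\pi f_j\le2$. Let $\mathcal P(p,x)$ be the subclass with $\xi\ge x$.

\begin{theorem}\label{thm:minimax}
Let $K>2$, $1\le p\le T/64$ and $0<x\le1/30$.
\begin{itemize}
\item[(i)] With positive constants depending only on $K$,
\[
c\,\{T\wedge\ell(x)\}\le\mathcal R\big(\mathcal P(p,x)\big)\le C\,\{T\wedge\ell(x)\}.
\]
The lower bound already holds for the subclass in which $\xi\le21x$ and each regime is a stretch of a strictly stationary process with $\gamma_j(k)=0$ for $k\ge p$.
\item[(ii)] Let $0<h<1/2$. Over the pairs that satisfy Conditions A and B with $\xi\ge x$ and $|\gamma_j(k)|\le\sigma k^{-h}$ for $k\ge1$, the minimax error is at least $c(h)\,(T\wedge x^{-1/h})$.
\end{itemize}
\end{theorem}

Thus coverage for all spectral measures costs only a constant factor over the best point estimator for bounded spectra. Part (ii) shows that Theorem~\ref{thm:length}(ii) is sharp up to its logarithm.

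The lag $p$ can be replaced by a smoothness assumption on the change. For $s>0$, let $\mathcal S(s,x)$ be the subclass of $\mathcal P_0$ with
\[
\sum_{k\ge0}\{\gamma_2(k)-\gamma_1(k)\}^2\ge x^2\sigma^2,\qquad\sum_{k\ge1}k^{2s}\{\gamma_2(k)-\gamma_1(k)\}^2\le\sigma^2 .
\]
Up to constants, $f_2-f_1$ has $L^2$ norm at least $x$ and lies in a Sobolev ball.

\begin{corollary}\label{cor:sob}
For $K>2$, $T\ge64$ and $0<x\le1/30$, up to constants depending on $K$ and $s$,
\[
\mathcal R\big(\mathcal S(s,x)\big)\asymp T\wedge\Big(x^{-1/s}+x^{-2}+T^{-1}x^{-4-2/s}\Big).
\]
\end{corollary}

As $x\to0$, an error of order $o(T)$ is therefore possible exactly when $x\gg T^{-s/(2s+1)}$. In that range, the rate $x^{-2}$ is possible exactly when $s\ge1/2$ and $x\gtrsim T^{-s/(2s+2)}$.

\section{Discussion and Future Work}\label{sec:disc}

We have found the minimax rate for dating a spectral change under weak stationarity and a fourth-moment bound, and an interval that attains it while covering for every spectrum. The results concern rates. The constants in Algorithm~1 are conservative, and we have not studied it numerically.

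Two features of the model should be kept in mind. First, both regimes are exactly weakly stationary. An autoregression that is continued from pre-change values has a transient, which Condition A does not allow. The term $p$ in \eqref{eq:rate} arises because we do not specify how the regimes are joined, so it does not conflict with the rate of \citet{msb}. Second, our lower bound for the term $p^2/(T\xi^4)$ uses nonlinear regimes that may depend on each other. We do not claim that this term is sharp for linear processes. Transients, changes near the ends of the sample, and multivariate series are natural next steps.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary Material}\end{center}

Sections A and B prove the results of Sections~\ref{sec:sn} and~\ref{sec:ci}. Section C proves Lemma~\ref{lem:examples} and three auxiliary lemmas. We write $\Gamma^{(j)}_m=(\gamma_j(t-t'))_{t,t'\le m}$.

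\section{Proofs of Theoretical Results in Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Both $S_V$ and $S_W$ have mean $\Gamma=\Gamma^{(j)}_m$, and we may assume $\Gamma\ne0$. Each $U_i$ is $K$-regular with covariance $\Gamma$. By Minkowski's inequality,
\begin{equation}\label{eq:Sreg}
\Var\{\tr(AS)\}\le K\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2,\qquad S\in\{S_V,S_W\}.
\end{equation}
Write $\Gamma=PP'$ with $P$ of full column rank. Since $S\succeq0$, it vanishes on the kernel of $\Gamma$ almost surely. Hence $S=P\tilde SP'$, where $\tilde S\succeq0$, $\E\tilde S=I$ and $\Var\{\tr(D\tilde S)\}\le K\|D\|_F^2$ for all $D$.

Write $A_i=P(I+D_i)P'$. By the Cauchy--Schwarz inequality,
\[
\|D_1\|_F^2=\E\big[\tr\{D_1(\tilde S_W-I)\}\mid E_1\big]\le\sqrt{K/\delta}\,\|D_1\|_F .
\]
So $\|D_1\|_F^2\le K/\delta$, and the same holds for $D_2$. Put $G=I+(D_1+D_2)/2$ and $H=(D_1-D_2)/2$. Then $G\pm H\succeq0$ and
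\[
\|H\|_F^2+\|G-I\|_F^2=\tfrac12\big(\|D_1\|_F^2+\|D_2\|_F^2\big)\le K/\delta .
\]
After multiplying $P$ by an orthogonal matrix, we may take $G$ diagonal, with entries $g_i\ge0$. Since $-G\preceq H\preceq G$, we have $H=G^{1/2}QG^{1/2}$ for a symmetric $Q$ with $\|Q\|\le1$. Entry by entry,
\[
|Q_{ik}|\le|H_{ik}|+|Q_{ik}|\big(1-\sqrt{g_ig_k}\big)_+,\qquad \big(1-\sqrt{g_ig_k}\big)_+^2\le(1-g_i)^2+(1-g_k)^2 .
\]
Every row and column of $Q$ has norm at most one, so
\[
\|Q\|_F\le\|H\|_F+\sqrt2\,\|G-I\|_F\le\sqrt{3K/\delta}.
\]
Finally let $A=A_1+A_2=2PGP'$. Then
\[
|\tr\{B(A_1-A_2)\}|=2\big|\tr(G^{1/2}P'BPG^{1/2}Q)\big|\le\{\tr(BABA)\}^{1/2}\|Q\|_F\le\|BA\|_F\|Q\|_F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sn}]
(i) Let $E$ be the event in question, and suppose $\delta=\PP(E)>0$. Put $B=B(b)$. On $E$ we have $\tr\{B(S_W-S_V)\}>u\|B(S_W+S_V)\|_F$. Take expectations given $E$, and use the notation of Lemma~\ref{lem:key} with $E_1=E_2=E$. Jensen's inequality gives
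\[
\tr\{B(A_1-A_2)\}>u\|B(A_1+A_2)\|_F .
\]
By Lemma~\ref{lem:key}, $u<\sqrt{3K/\delta}$, which is the claim.

(ii) For a symmetric matrix $A$ put $g(A)=(\tr(B_kA))_k$ and $R(A)=(\sum_k\|B_kA\|_F^2)^{1/2}$. Let $b\sim\mathcal N(0,I_p)$, so that $\E\|B(b)A\|_F^2=R(A)^2$. Suppose two fixed matrices satisfy $\|g(A-\tilde A)\|>8uR(A+\tilde A)$. The inequality $b'g(A-\tilde A)\ge\|g(A-\tilde A)\|/2$ has probability above $0.3$. The inequality $\|B(b)(A+\tilde A)\|_F>4R(A+\tilde A)$ has probability at most $1/16$. So with probability above $1/5$,
\begin{equation}\label{eq:dir}
\tr\{B(b)(A-\tilde A)\}>u\|B(b)(A+\tilde A)\|_F .
\end{equation}
For random $A$ and $\tilde A$, Fubini's theorem now gives
\begin{equation}\label{eq:fubini}
\PP\big(\|g(A-\tilde A)\|>8uR(A+\tilde A)\big)\le5\sup_{b\in\R^p}\PP\big(\text{\eqref{eq:dir} holds}\big).
\end{equation}
Take $A=S_W$, $\tilde A=S_V$ and $u=w/8$. The argument for (i) bounds the supremum by $3K/u^2$. Since $R$ is a seminorm, (ii) follows.

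(iii) Put $u=w/16$ and $\delta=3K/u^2=768K/w^2$. We may assume $\delta<1$. Choose $\rho$ with $\PP(R_W<\rho)\le\delta\le\PP(R_W\le\rho)$, and set
\[
A_0=\E(S_W\mid R_W\le\rho),\qquad g_W^0=g(A_0).
\]
By Jensen's inequality, $R(A_0)\le\rho$. For fixed $b$, the event \eqref{eq:dir} with $A=S_W$ and $\tilde A=A_0$ has probability less than $\delta$. Otherwise, taking expectations given that event would contradict Lemma~\ref{lem:key} with $V=W$ and $E_2=\{R_W\le\rho\}$. By \eqref{eq:fubini}, $\|\hat g_W-g^0_W\|\le8u(R_W+\rho)$ outside an event of probability at most $5\delta$. Outside a further event of probability at most $\delta$ we have $\rho\le R_W$. The total is $6\delta=4608K/w^2$.
\end{proof}

\section{Proofs of Theoretical Results in Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
If $\tau<2n$ or $\tau>T-2n$, the two windows of Step~1 lie in the same regime. By Theorem~\ref{thm:sn}(ii), the algorithm then returns $[0,T]$ with probability at least $1-\alpha$.

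Now let $2n\le\tau\le T-2n$. Each window of Step~2 lies in one regime. Define nonrandom $\Delta^0$ and $\sigma^0$ by replacing $\hat g_V,\hat g_W$ in Step~2 by the centers of Theorem~\ref{thm:sn}(iii). Since $4608K/w^2\le\alpha/4$, the event
\[
\mathcal E=\{\|\hat\Delta-\Delta^0\|\le r,\ |\hat\sigma-\sigma^0|\le r\}
\]
has probability at least $1-\alpha/2$. If $\Delta^0=0$ or $\sigma^0\le0$, Step~3 is never reached on $\mathcal E$, and we are done. Otherwise put $\xi^0=\|\Delta^0\|/\sigma^0$, and let $m^0$ be the least dyadic number that is at least $2\ell(\xi^0)$.

Suppose that $\mathcal E$ occurs and Step~3 is reached. Then $3/5\le\xi^0/\hat\xi\le5/3$. As $(5/3)^4<8$, it follows that $1/8\le m^0/\hat m\le8$. A scale $m=2^j\hat m$ therefore equals $2^im^0$ for some $i$ with $-3\le i\le j+3$. Moreover
\[
(\Delta^0)'D\ge\hat\Delta'D-r\|D\|,\qquad N_Z(\Delta^0)\le N_Z(\hat\Delta)+rR_Z
\]
for every vector $D$ and window $Z$. A separated pair at scale $m$ thus satisfies
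\begin{equation}\label{eq:fixedtest}
(\Delta^0)'(\hat g_W-\hat g_V)>5(i+4)\sqrt{K/\alpha}\,\{N_V(\Delta^0)+N_W(\Delta^0)\}.
\end{equation}
For each $i\ge-3$ with $2p\le2^im^0\le n$, two nonrandom pairs are used to test the date $\tau$, and each pair lies within one regime. By Theorem~\ref{thm:sn}(i), the probability that any of these pairs satisfies \eqref{eq:fixedtest} is at most
\[
2\sum_{i\ge-3}\frac{3\alpha}{25(i+4)^2}=\frac{\pi^2\alpha}{25}<\frac\alpha2 .\qedhere
\]
\end{proof}

The algorithm is unchanged when the data are rescaled, so in the next lemma and in the proof of Theorem~\ref{thm:length} we take $\sigma=1$. Write $\ell=\ell(\xi)$ and
\begin{equation}\label{eq:vm}
v_m=\max_{j=1,2}\ \min\Big\{\frac{\|\Gamma^{(j)}_{2m}\|^2}{m},\ \frac{4p\,\|\Gamma^{(j)}_{2m}\|_F^2}{m^2}\Big\}.
\end{equation}

\begin{lemma}\label{lem:length}
Suppose Conditions A and B hold. There is $c_0=c_0(K,\beta)>0$ with the following property. If $M$ is dyadic, $12\ell\le M\le n$, and
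\begin{align}
p\,v_n&\le c_0\,\alpha\,(\xi^2\wedge1),\label{eq:c1}\\
\Big(\frac1{\xi^2}+\frac{p^2v_n}{\xi^4}\Big)\sum_{\substack{M\le m\le n\\ m\text{ dyadic}}}v_m\log^2(m/\ell)&\le c_0\,\alpha^2,\label{eq:c2}
\end{align}
then $\PP(\hat d\le4M)\ge1-\beta$.
\end{lemma}

\begin{proof}
For an $m$-window $Z$ within one regime put $e_Z=\hat g_Z-\E\hat g_Z$. By Lemma~\ref{lem:moments},
\[
\E\|e_Z\|^2\le Kpv_m,\qquad \E R_Z^2\le2Kpv_m .
\]
Since $4n\le T/4$, the left windows of Steps~1 and~2 lie in the first regime and the right windows in the second. Put $\rho_0^2=48Kpv_n/\beta$ and $\rho=2w\rho_0$. By Markov's inequality, with probability at least $1-\beta/2$ all four windows satisfy $\|e_Z\|+R_Z\le\rho_0$. Call this event $\mathcal F$.

On $\mathcal F$, the threshold of Step~1 and the estimation error there are at most $\rho$, and so are $r$, $\|\hat\Delta-\Delta\|$ and $|\hat\sigma-1|$. For small $c_0$, \eqref{eq:c1} gives $\rho\le(\xi\wedge1)/8$. So Step~3 is reached, and $7/9\le\hat\xi/\xi\le9/7$. Hence $\ell/3\le\ell(\hat\xi)\le3\ell$ and $2\ell/3\le\hat m\le12\ell$. Every dyadic $m\in[M,n]$ is therefore used, with a threshold $u_j$ not exceeding
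\[
\bar u_m=5\{\log_2(m/\ell)+8\}\sqrt{K/\alpha}.
\]

For an $m$-window $Z$ within one regime define
\[
G_Z=|\Delta'e_Z|+2\rho\|e_Z\|+\bar u_m\{N_Z(\Delta)+2\rho R_Z\}.
\]
Let $V$ lie in the first regime and $W$ in the second, so that $D=\Delta+e_W-e_V$. On $\mathcal F$, the left side of \eqref{eq:sep} minus its right side is at least
\[
\xi^2-2\rho\xi-G_V-G_W\ge\tfrac34\xi^2-G_V-G_W .
\]
The pair is thus separated if $G_V$ and $G_W$ are at most $\xi^2/3$. Lemma~\ref{lem:moments} gives $\E G_Z^2\le8K\bar u_m^2v_m(\xi+2\rho\sqrt p)^2$. Hence, with $C=C(K,\beta)$,
\begin{equation}\label{eq:GZ}
\PP(G_Z>\xi^2/3)\le C\alpha^{-2}v_m\log^2(m/\ell)\Big(\frac1{\xi^2}+\frac{p^2v_n}{\xi^4}\Big).
\end{equation}

Take a date $t\in[\tau+4M,T-2n]$, and let $m$ be the largest dyadic number not exceeding $n\wedge\{(t-\tau)/4\}$. Then $m\ge M$, and $W^-_{m,1}$ lies in the first regime. The window $W^-_{m,\lfloor t/(2m)\rfloor}$ lies in $(t-4m,t]$, and so in the second regime. It also lies in $(\tau,\tau+32m]$, because either $t-\tau<8m$ or $m=n>T/32$. As $t$ varies, at most $17$ windows are therefore involved at each scale. The dates $t\le\tau-4M$ involve at most $17$ more, by the mirror argument.

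By \eqref{eq:c2} and \eqref{eq:GZ}, for small $c_0$ all these windows satisfy $G_Z\le\xi^2/3$ with probability at least $1-\beta/2$. On the intersection of this event with $\mathcal F$, every date at distance at least $4M$ from $\tau$ is late or early.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
In each case we choose a dyadic $M$. If $M>n$, then $\hat d\le T\le32M$. It is therefore enough to verify the hypotheses of Lemma~\ref{lem:length} when $M\le n$. Below, $C_0$ is a sufficiently large constant.

(i) We may assume $\nu\ge1$. Since $\|\Gamma^{(j)}_{2m}\|\le\nu$, we have $v_m\le\nu^2/m$. By Parseval's identity, $\xi^2\le2\pi\int(f_1-f_2)^2\le\nu$. Let $M$ be the least dyadic number that is at least $C_0\alpha^{-3}\ell$. If $M\le n$, then
\[
\frac{p^2}{T^2\xi^4}\le\frac{\ell}{T}\le\frac{\alpha^3}{C_0},\qquad\text{so}\qquad pv_n\le\frac{32\nu^2p}{T}\le\frac{32\nu^3\alpha\,(\xi^2\wedge1)}{\sqrt{C_0}} .
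\]
This gives \eqref{eq:c1}. The left side of \eqref{eq:c2} is at most
\[
32\nu^4\sum_{m\ge M,\ m\text{ dyadic}}(\ell/m)\log^2(m/\ell)\le C\nu^4(\ell/M)^{2/3}\le C\nu^4C_0^{-2/3}\alpha^2 .
\]

(ii) Here constants may depend on $K,L,h,p,\alpha,\beta$. In general,
\begin{equation}\label{eq:vF}
v_m\le\frac{8p}{m}\sum_{j=1,2}\ \sum_{|k|<2m}\gamma_j(k)^2 .
\end{equation}
Thus $v_m\le Cm^{-2h}$. Also $\xi\le\sqrt p$. Let $M$ be the least dyadic number that is at least $C_0\{\xi^{-1}\log(2+\xi^{-1})\}^{1/h}$, and suppose $M\le n$. Then $T\ge M\ge cC_0\xi^{-2}$, so $\ell\le C\xi^{-2}\le M/12$. Next, $v_n\le CM^{-2h}\le CC_0^{-2h}\xi^2$. This gives \eqref{eq:c1} and $p^2v_n\xi^{-4}\le\xi^{-2}$. Since $\ell\ge1$, the left side of \eqref{eq:c2} is at most $C\xi^{-2}M^{-2h}\log^2M\le CC_0^{-2h}\log^2C_0$.

(iii) By \eqref{eq:vF} and an exchange of summations, $\sum_{m\text{ dyadic}}v_m\log^2m<\infty$. In particular $v_n\to0$. As $\ell$ is at least one and bounded in $T$, a large fixed $M$ satisfies the hypotheses of Lemma~\ref{lem:length} for all large $T$.
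\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
For the upper bound, let $\hat\tau$ be the midpoint of $\hat I$, or $0$ if $\hat I$ is empty. Apply Theorems~\ref{thm:cover} and~\ref{thm:length}(i) with $\alpha=\beta=1/10$ and $\nu=2$, and note that $\ell(\xi)\le\ell(x)$.

For the lower bound it suffices to treat separately the three quantities
\[
\ell_1=T\wedge x^{-2},\qquad\ell_2=p,\qquad\ell_3=T\wedge\frac{p^2}{Tx^4}.
\]

\emph{The terms $\ell_1$ and $\ell_2$.} We use Lemma~\ref{lem:glue} with $\gamma_1(k)=1\{k=0\}$. For $\ell_1$, take $\gamma_2=(1+3x)\gamma_1$ and $m=\lfloor(T/4)\wedge(6x)^{-2}\rfloor$. Then $\|\Theta\|_F=3x\sqrt m\le1/2$ and $\xi=3x/(2+3x)$. For $\ell_2$ we may assume $p\ge2$, since $\ell_1\ge1$. Take $\gamma_2(k)=\gamma_1(k)+2x\,1\{|k|=p-1\}$ and $m=p-1$. Then $\Theta=0$ and $\xi=x$. Both examples lie in the stated subclass.

\emph{The term $\ell_3$: parameters.} Let $m=\lfloor c_1\ell_3\rfloor$, where $c_1=c_1(K)\le1/96$ is chosen below. If $m<p$, then $\ell_3\le\ell_2/c_1$. If $p<512$, then $\ell_3\le T\wedge(p/x^2)\le512\,\ell_1$. We may therefore assume $m\ge p\ge512$. Put
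\[
q=\lfloor p/2\rfloor,\qquad d=\big\lceil\sqrt{T/m}\,\big\rceil\ge2,\qquad\varepsilon^2=288\,d\,x^2 .
\]
Since $d\le2\sqrt{T/m}$ and $q\ge p/3$,
\begin{equation}\label{eq:eps}
\varepsilon^2\le\frac{\varepsilon^2m}{q}\le\frac{1728\,x^2\sqrt{mT}}{p}\le1728\sqrt{c_1}=:\eta^2 .
\end{equation}
As $K>2$, we can choose $c_1$ so small that
\begin{equation}\label{eq:eta}
\eta\le1/4,\qquad 2(1+3\eta)^2+3\eta^2\le K(1-\eta)^2 .
\end{equation}
We use the sequences $\theta_k(z)$ and the matrices $\Psi_J(z)$ of Lemma~\ref{lem:fejer}.

\emph{A family of stationary processes.} For $\mu\in[-1,1]^q$, define a process $Y^\mu$ on $\Z$ as follows. Cut between $t$ and $t+1$ with probability $1/m$, independently over $t$. This divides $\Z$ into blocks. Give each block $J$, independently, a vector $\zeta_J\in\{-1,1\}^q$ with independent coordinates and mean $\mu$. Given the blocks and the signs, let $Y^\mu$ be centered Gaussian with covariance
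\[
\Sigma=I+\varepsilon\Psi_\Z(\mu)+\varepsilon\sum_J\Psi_J(\zeta_J-\mu).
\]
By Lemma~\ref{lem:fejer}(a), $\|\Sigma-I\|\le3\varepsilon<1$, so this is a covariance. The process $Y^\mu$ is strictly stationary, with autocovariances $1\{k=0\}+\varepsilon\theta_k(\mu)$.

For $\|\omega\|_\infty\le1-1/d$, let $\bar Y^\omega$ be the mixture of the $Y^\mu$ with $\mu=\omega+\zeta/d$ and $\zeta$ uniform on $\{-1,1\}^q$. It is strictly stationary, with autocovariances $1\{k=0\}+\varepsilon\theta_k(\omega)$. For both kinds of process, $1-\varepsilon\le2\pi f\le1+\varepsilon$, and the autocovariances vanish at lags $k\ge p$.

Both kinds are $K$-regular. To see this, let $A$ be symmetric and supported on an interval of length at most $T$. Then
\[
\Var(Y'AY)=2\,\E\tr(A\Sigma A\Sigma)+\Var\{\tr(A\Sigma)\},
\]
and the first term is at most $2(1+3\varepsilon)^2\|A\|_F^2$. Given the blocks and $\mu$, Lemma~\ref{lem:fejer}(c) bounds the variance of $\tr(A\Sigma)$ by $\varepsilon^2q^{-1}\sum_J|J|\,\|A_J\|_F^2$. The block that contains a given time has mean length $2m-1$, so this bound has expectation at most $2\varepsilon^2mq^{-1}\|A\|_F^2$. The conditional mean of $\tr(A\Sigma)$ is $\tr A+\varepsilon\tr\{A\Psi_\Z(\mu)\}$. For $Y^\mu$ it is constant. For $\bar Y^\omega$, Lemma~\ref{lem:fejer}(c) bounds its variance by
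\[
\varepsilon^2d^{-2}Tq^{-1}\|A\|_F^2\le\varepsilon^2mq^{-1}\|A\|_F^2 .
\]
By \eqref{eq:eps}, $\Var(Y'AY)\le\{2(1+3\eta)^2+3\eta^2\}\|A\|_F^2$. The covariance of $Y$ is at least $(1-\eta)I$, so \eqref{eq:eta} gives \eqref{eq:reg} for every stretch of length at most $T$, which is all we need.

\emph{One series with two change points.} Let $\zeta_1,\dots,\zeta_d$ be independent and uniform on $\{-1,1\}^q$, and put
\[
\mu=\frac1d\sum_{i=1}^d\zeta_i,\qquad\omega=\mu-\frac{\zeta_1}{d}.
\]
Given integers $a<b$, make $(a,b]$ a block, and place the cuts outside it independently with probability $1/m$. Blocks to the left of $(a,b]$ receive independent uniform signs. The block $(a,b]$ receives $\zeta_1$. Blocks to its right receive conditionally independent signs with mean $\mu$. Given all this, let $X$ be centered Gaussian with covariance
\begin{equation}\label{eq:joint}
I+\varepsilon\sum_{J\subset(-\infty,a]}\Psi_J(\zeta_J)+\varepsilon\Psi_{(a,\infty)}(\mu)+\varepsilon\sum_{J\subset(a,\infty)}\Psi_J(\zeta_J-\mu).
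\end{equation}
This matrix is again within $3\varepsilon$ of $I$. We observe $X_1,\dots,X_T$.

Let $b-a$ be geometric on $\{1,2,\dots\}$ with mean $m$. Under $\QQ_1$, let $a$ be independent of $b-a$ and uniform on the integers in $[T/4,3T/4]$. Under $\QQ_2$, let $b$ be so instead. In both cases $(a,b)$ is independent of $\zeta_1,\dots,\zeta_d$. There are at least $T/3$ such integers. Hence the total variation distance between $\QQ_1$ and $\QQ_2$ is at most $3m/T\le1/32$.

Condition $\QQ_1$ on $(a,\mu)$. The cuts to the right of $a$ are independent with probability $1/m$, because $b-a$ is geometric. Given $\mu$, the coordinates of $\zeta_1$ are independent, and by exchangeability their mean is $\mu$. So $X$ has the law of $Y^0$ on $(-\infty,a]$ and the law of $Y^\mu$ on $(a,\infty)$. Condition A holds with $\tau=a$.

Condition $\QQ_2$ on $(b,\omega)$. Now the cuts to the left of $b$ are independent with probability $1/m$, and $\zeta_1$ is uniform. The restriction of \eqref{eq:joint} to $(-\infty,b]$ is $I+\varepsilon\sum_{J\subset(-\infty,b]}\Psi_J(\zeta_J)$, since the two terms in $\mu$ cancel on $(a,b]$. So $X$ has the law of $Y^0$ on $(-\infty,b]$ and the law of $\bar Y^\omega$ on $(b,\infty)$. Condition A holds with $\tau=b$.

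\emph{The jump sizes.} Let $y$ be $\mu$ or $\omega$. Then $\|y\|^2$ is a sum of $q$ i.i.d.\ terms, each with variance at most twice its squared mean, and $q/(2d)\le\E\|y\|^2\le q/d$. By Chebyshev's inequality,
\[
\frac{q}{4d}\le\|y\|^2\le\frac{3q}{2d}
\]
with probability at least $1-8/q\ge31/32$. In that case Lemma~\ref{lem:fejer}(b) gives $9x^2\le\|\Delta\|^2\le432x^2$. As $1\le\sigma\le3$, we get $x\le\xi\le21x$, and the conditional law belongs to the stated subclass.

\emph{Conclusion.} Let $\hat\tau$ be any estimator, and let $\pi^*$ be the supremum of $\PP(|\hat\tau-\tau|\ge m/32)$ over the subclass. We have $b-a\ge m/16$ with probability at least $15/16$, and then $\hat\tau$ is at distance at least $m/32$ from $a$ or from $b$. Therefore
\[
2\Big(\pi^*+\frac1{32}\Big)\ge\QQ_1\Big(|\hat\tau-a|\ge\frac m{32}\Big)+\QQ_2\Big(|\hat\tau-b|\ge\frac m{32}\Big)\ge\frac{15}{16}-\frac1{32}.
\]
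Thus $\pi^*\ge27/64>1/3$, and the minimax error is at least $m/32\ge c_1\ell_3/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(ii)]
Let $m=\lfloor(T/4)\wedge(30x)^{-1/h}\rfloor$ and $\rho=1-1/m$. Let $\varphi(k)=\sin(k/m)/(k/m)$, with $\varphi(0)=1$. This is the autocovariance of the uniform probability measure on $[-1/m,1/m]$. Put
\[
\gamma_1(k)=1\{k=0\}+m^{-h}\rho^{|k|},\qquad\gamma_2(k)=\gamma_1(k)+m^{-h}\varphi(k)/6 .
\]
Then $2\le\sigma\le5$ and $\xi\ge m^{-h}/30\ge x$. For $k\ge1$, both $\rho^k$ and $|\varphi(k)|$ are at most $1\wedge(m/k)\le(m/k)^h$. Hence $|\gamma_j(k)|\le\sigma k^{-h}$.

Let $\Omega$ and $\Phi$ be the $m\times m$ Toeplitz matrices of $\rho^{|k|}$ and $\varphi(k)$. We have
\[
y'\Omega^{-1}y=y_1^2+\frac{1}{1-\rho^2}\sum_{t<m}(y_{t+1}-\rho y_t)^2 .
\]
For $|\lambda|\le1/m$ we have $|e^{i\lambda}-\rho|^2\le2/m^2$, while $1-\rho^2\ge1/m$. So $\tr(\Omega^{-1}\Phi)\le3$. Since $\Gamma_m^{(1)}\succeq m^{-h}\Omega$, the matrix $\Theta\succeq0$ of Lemma~\ref{lem:glue} satisfies $\|\Theta\|_F\le\tr\Theta\le1/2$. That lemma completes the proof.
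\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sob}]
For the upper bound take $p=\lceil(2/x)^{1/s}\rceil$. If $p>T/64$, the claimed bound has order $T$ and is trivial. Otherwise the lags $k\ge p$ contribute at most $p^{-2s}\sigma^2\le x^2\sigma^2/4$ to the squared jump, so $\mathcal S(s,x)\subset\mathcal P(p,x/2)$. For the lower bound take $p=\lfloor(T/64)\wedge(21x)^{-1/s}\rfloor$. Since $p^{2s}(21x)^2\le1$, the subclass in Theorem~\ref{thm:minimax}(i) is contained in $\mathcal S(s,x)$.
\end{proof}

\section{Auxiliary Lemmas and Their Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
For a centered vector $Y$ with covariance $\Gamma$ and a symmetric $A$,
\[
\Var(Y'AY)=2\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2+\sum_{i,j,k,l}A_{ij}A_{kl}\cum(Y_i,Y_j,Y_k,Y_l).
\]
By $|A_{ij}A_{kl}|\le(A_{ij}^2+A_{kl}^2)/2$, the last sum is at most $\kappa(Y)\|A\|_F^2$. This proves (a). It also proves (c), because there $\Gamma\succeq c_0I$. In (b), the noise $\epsilon$ is regular by (c), and hence so is every finite filter of it. Inequality \eqref{eq:reg} passes to $L^2$ limits, by Fatou's lemma along an almost surely convergent subsequence.
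\end{proof}

\begin{lemma}\label{lem:moments}
Suppose Condition A holds and the $m$-window $W$ lies in one regime. With $v_m$ as in \eqref{eq:vm}, every $b\in\R^p$ satisfies
\[
\Var(b'\hat g_W)\le Kv_m\|b\|^2,\qquad\E N_W(b)^2\le2Kv_m\|b\|^2 .
\]
\end{lemma}

\begin{proof}
Let $W$ lie in regime $j$. Write $B=B(b)$, $S=S_W$, $\Gamma=\Gamma_m^{(j)}$ and $\bar\Gamma=\Gamma^{(j)}_{2m}$. Since $m-k\ge m/2$ for $k<p$,
\[
\|B\|_F^2\le\|b\|^2/m,\qquad\|B\|\le\sum_k\frac{|b_k|}{m-k}\le\frac{2\sqrt p\,\|b\|}{m}.
\]
Hence $\|\Gamma^{1/2}B\Gamma^{1/2}\|_F^2\le\|B\Gamma\|_F^2\le v_m\|b\|^2$, and \eqref{eq:Sreg} gives the first claim. Next,
\[
\E N_W(b)^2=\|B\Gamma\|_F^2+\E\|B(S-\Gamma)\|_F^2 .
\]
We bound the last term in two ways. Let $Y$ be the vector of the $2m$ observations in $W$. For $y\in\R^m$, each coordinate of $y'S$ has the form $Y'AY$, where $A$ has $m$ nonzero columns, each a shifted copy of $y/m$. Its variance is at most $K\|\bar\Gamma\|^2\|y\|^2/m$. Summing over the $m$ coordinates and over the rows $y'$ of $B$ gives
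\[
\E\|B(S-\Gamma)\|_F^2\le K\|\bar\Gamma\|^2\|b\|^2/m .
\]
If $y$ is a coordinate vector, then $\|A\|=1/m$, and the variance is at most $K\tr(A\bar\Gamma A'\bar\Gamma)\le K\|\bar\Gamma\|_F^2/m^2$. So $\E\|S-\Gamma\|_F^2\le K\|\bar\Gamma\|_F^2$, and
\[
\E\|B(S-\Gamma)\|_F^2\le4Kp\,\|\bar\Gamma\|_F^2\|b\|^2/m^2 .
\]
Together these give $\E N_W(b)^2\le(1+K)v_m\|b\|^2$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $T\ge64$ and $1\le m\le T/4$. Suppose that $\Gamma_m^{(1)}$ is invertible and that
\[
\Theta=(\Gamma_m^{(1)})^{-1/2}\,\Gamma_m^{(2)}\,(\Gamma_m^{(1)})^{-1/2}-I
\]
satisfies $\Theta\succeq0$ and $\|\Theta\|_F\le1/2$. Then there are two pairs $(\PP,\tau)$, with $T/4\le\tau\le3T/4$ and stationary Gaussian regimes of autocovariances $\gamma_1,\gamma_2$, such that every estimator has $\PP(|\hat\tau-\tau|\ge m/2)\ge3/8$ under one of them.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence of $\mathcal N(0,\Gamma^{(2)}_m)$ from $\mathcal N(0,\Gamma^{(1)}_m)$ is
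\[
\tfrac12\{\tr\Theta-\log\det(I+\Theta)\}\le\tfrac14\|\Theta\|_F^2\le\tfrac1{16}.
\]
By Pinsker's inequality, their total variation distance is at most $1/4$. Put $a=\lceil T/4\rceil$. Take a maximal coupling of the two laws on $(a,a+m]$, and extend each vector, by its conditional law, to a stationary Gaussian process $Y^{(j)}$ with autocovariances $\gamma_j$. The series that switches from $Y^{(1)}$ to $Y^{(2)}$ after time $a$ coincides, with probability at least $3/4$, with the series that switches after time $a+m$. On that event an estimator errs by at least $m/2$ for one of the two series.
\end{proof}

\begin{lemma}\label{lem:fejer}
Let $\lambda_l=\pi(l-\frac12)/q$ for $1\le l\le q$. For $z\in\R^q$ and $k\in\Z$ put
\[
\theta_k(z)=\Big(1-\frac{|k|}{2q}\Big)_+\,\frac1q\sum_{l=1}^qz_l\cos(k\lambda_l).
\]
For an interval $J\subset\Z$, let $\Psi_J(z)$ have entries $\theta_{t-t'}(z)$ for $t,t'\in J$, and zero elsewhere. Let $\mathbf e_l$ be the coordinate vectors of $\R^q$. Then:
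\begin{itemize}
\item[(a)] $\|\Psi_J(z)\|\le\|z\|_\infty$;
\item[(b)] $\|z\|^2/(8q)\le\sum_{k\ge0}\theta_k(z)^2\le\sum_{k\in\Z}\theta_k(z)^2\le\|z\|^2/q$;
\item[(c)] $\sum_l[\tr\{A\Psi_J(\mathbf e_l)\}]^2\le|J|\,\|A_J\|_F^2/q$ for finite $J$ and any matrix $A$, where $A_J$ is the restriction of $A$ to $J\times J$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sequence $\theta_k(\mathbf e_l)$ is a product of two positive semidefinite sequences, so $\Psi_J(\mathbf e_l)\succeq0$. Also $\sum_l\cos(k\lambda_l)=0$ for $0<|k|<2q$, so $\sum_l\Psi_J(\mathbf e_l)$ is the identity on $J$. The claim follows by linearity.

(b) Put $c_k=q^{-1}\sum_lz_l\cos(k\lambda_l)$. Orthogonality of the discrete cosine basis gives $c_0^2+2\sum_{k=1}^{q-1}c_k^2=\|z\|^2/q$. For $0\le k<q$ we have $|\theta_k(z)|\ge|c_k|/2$, which gives the lower bound. Since $c_q=0$ and $c_{2q-k}=-c_k$,
\[
\sum_{k\in\Z}\theta_k(z)^2=c_0^2+2\sum_{k=1}^{q-1}c_k^2\Big\{\Big(1-\frac k{2q}\Big)^2+\Big(\frac k{2q}\Big)^2\Big\}\le\frac{\|z\|^2}{q}.
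\]

(c) By (b), $|\tr\{A\Psi_J(z)\}|\le\|A_J\|_F\|\Psi_J(z)\|_F\le\|A_J\|_F(|J|/q)^{1/2}\|z\|$. Take the supremum over unit vectors $z$.
\end{proof}

\end{document}
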